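\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{asm}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\one}{\mathbf 1}

\title{Exact Tests of Equal Triggering for Replicated\\ Self-Exciting Processes with Unknown Backgrounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model for event data is often judged by its triggering mechanism, with the background rate treated as a nuisance. We study the resulting two-sample problem with $L$ independent sequences per sample and an arbitrary, unknown Poisson cluster mechanism. The two backgrounds may differ by an unknown factor. For sequences that start from an empty history and have a time-invariant mechanism, they may be arbitrary integrable functions of time. Mixing real and synthetic sequences yields bounded contrasts that have mean zero under every null law. We prove that these contrasts span the influence functions of all regular asymptotic tests; for time-varying backgrounds this needs boundedness, density and moment conditions. Consequently, any such test can be replaced by a randomized test that has exactly the nominal size for every $L$, has the same local asymptotic power, and is consistent against every fixed alternative with positive backgrounds. At equal backgrounds, an exact test that assumes no form of triggering matches the local power of the efficient test in a correctly specified parametric model. If the mechanism and the backgrounds may all vary freely in time, no test has power above its level.
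\end{abstract}

\section{Introduction}

In a self-exciting point process \citep{hawkes71}, background events arrive from outside and each one starts a cluster of triggered events \citep{ho74}. The scientific interest usually lies in the clusters. The background reflects exposure, population size or time of day, and a model can describe triggering well while getting the background wrong.

\citet{wei21} asked for a goodness-of-fit (GOF) test that isolates the triggering effect and stays valid when the working model is mismatched. They mix a real sequence with one drawn from the generative model, fit a piecewise constant triggering function to the mixture, and refer a Generalized Score (GS) statistic to a $\chi^2$ distribution. Their calibration is asymptotic, and their analysis takes both sequences to be linear Hawkes processes.

If the two processes had the same law under the null, a permutation test would remove both restrictions. But the backgrounds may differ, so the samples are not exchangeable. Simulation under the null is not available either, because the null law involves an unknown cluster distribution and unknown backgrounds. This is a nonparametric analogue of the Behrens--Fisher problem. We ask whether it has an exact solution, and how much power exactness costs.

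\textbf{Contribution.}
We show that exact tests exist and that, to first order, they lose no power against regular asymptotic tests. We treat backgrounds that differ by an unknown factor (Problem A), and arbitrary time-varying backgrounds with empty initial history and time-invariant clusters (Problem B). Limits are taken as the number of sequences grows on a fixed horizon.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Mixing removes the backgrounds exactly, for any cluster mechanism (Propositions~\ref{p:origin} and~\ref{p:cross}). This gives simple randomization tests and a family of bounded contrasts with mean zero.
\item Mixing misses nothing. The influence function of every regular asymptotic test is a limit of influence functions of linear combinations of these contrasts (Theorem~\ref{t:complete}). In Problem A this holds at every cluster law, with no moment or smoothness condition. In Problem B it holds under Assumption~\ref{a:main}.
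\item Given any statistic as a black box, we construct a randomized test of exact size. Wherever the statistic is regular and (2) applies, the new test asymptotically makes the same decision. It is also consistent against all fixed alternatives with positive backgrounds (Theorem~\ref{t:main}).
\end{enumerate}
In Problem A, exact tests therefore attain the semiparametric power envelope, and at equal backgrounds they attain the efficient parametric power (Corollaries~\ref{c:env} and~\ref{c:par}). Proposition~\ref{p:hard} shows that one cannot let the mechanism and the backgrounds all vary freely in time.

\textbf{Related Work.}
Residual analysis \citep{ogata88} and Stein discrepancies \citep{yang19} assess the whole intensity. Recent work on Wald tests \citep{pp26}, optimal estimating equations \citep{dk26} and semiparametric efficiency \citep{dr26} is carried out within Hawkes models. \citet{petrillo26} controls size in finite samples for a different null, the class of Cox processes. The closest finite-sample two-sample test is that of \citet{fromont13} for Poisson processes, where the origins of the pooled events are conditionally independent. Clustering destroys that independence. Superposition of Hawkes processes was used for estimation by \citet{xu18}. We know of no earlier exact test of equal triggering under unknown, unequal backgrounds.

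Several of our tools are borrowed. Proposition~\ref{p:origin} is a point process form of the classical link between linear regression and powers of characteristic functions \citep{klr73}. Convolution algebras are standard in decompounding \citep{bg03}; see \citet{coca15} for efficient estimation of compound Poisson laws. Exact Behrens--Fisher tests for normal samples go back to \citet{scheffe43}. Studentized permutation tests are exact under equal laws and asymptotically valid more generally \citep{cr13}. \citet{rw00} combine finite-sample validity with asymptotic efficiency for a bounded mean. Our martingale is the heat-equation hedge of \citet{sv01}; see also \citet{km25}. Recovering an influence function from a black-box statistic is an idea of \citet{klaassen87}, and Proposition~\ref{p:hard} is modelled on \citet{sp20}. The main new ingredient is Theorem~\ref{t:complete}, which shows that this null hypothesis has enough unbiased estimators of zero to reproduce every regular test.

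\section{Problem set-up}

\subsection{Mathematical background}

Let $\cN$ be the space of finite counting measures on $[0,T]$, which we call sequences. We write $0$ for the empty sequence, $|x|$ for the number of events, and $x(u)=\int u\,dx$. The mixture of two sequences is $x+y$. The first event time is $\tau(x)$, with $\tau(0)=\infty$, and $\theta_tx$ is the configuration of lags $t'-t$ of the events $t'>t$ of $x$. We write $\lesssim$ for an inequality up to a constant factor.

Finite signed measures on $\cN$ form a commutative Banach algebra under convolution $*$ and the total variation norm. Its unit is the point mass $\delta_0$. For such a measure $Q$ put
\[
\bar Q=Q-Q(\cN)\delta_0,\qquad \CP(Q)=\exp_*(\bar Q)=e^{-Q(\cN)}\sum_{n\ge0}\frac{Q^{*n}}{n!}.
\]
Mass of $Q$ at the empty sequence has no effect on $\CP(Q)$. If $Q$ is a nonzero positive measure on $\cN\setminus\{0\}$, we call $\CP(Q)$ a \emph{cluster law}. It is the law of the sum of a Poisson process of clusters with mean measure $Q$. Its Laplace functional is
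\begin{equation}\label{e:lap}
\int e^{-x(u)}\,\CP(Q)(dx)=\exp\int\big(e^{-c(u)}-1\big)\,Q(dc),\qquad u\ge0 .
\end{equation}

A Hawkes process has conditional intensity $\lambda(t)=\mu+\sum_{t_i<t}\phi(t-t_i)$, with $\phi\ge0$ and $\int\phi<1$. Whether it is stationary or starts from an empty history, its law on $[0,T]$ has the form $\CP(\mu Q_\phi)$ \citep{ho74}. Models with unobserved magnitudes, undetected events or non-Poisson offspring have the same form with another cluster measure.

\subsection{Problem formulation}

We observe independent sequences $X_1,\dots,X_L\sim P_1$ from the real world and $Y_1,\dots,Y_L\sim P_2$ from a generative model trained on separate data. Neither law is $\delta_0$. Put $O_l=(X_l,Y_l)$, $M_l=X_l+Y_l$ and $P=P_1\otimes P_2$, and let $\cL_z$ be the Laplace functional of $P_z$. A test is a statistic $\Psi\in[0,1]$, the probability of rejecting. It is \emph{exact} at level $\alpha\in(0,1)$ if $\EE\Psi=\alpha$ under every null law.

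\textbf{Problem A} (Proportional backgrounds). The null hypothesis is
\[
H_A:\quad \cL_2=\cL_1^{\,r}\ \text{ for some unknown } r>0 .
\]
For cluster laws $P_z=\CP(Q_z)$ this says $Q_2=rQ_1$: the clusters are the same and only their rate differs. Clusters that began before time $0$ are allowed.

\textbf{Problem B} (Time-varying backgrounds). In sample $z$, background events form a Poisson process on $[0,T]$ with an unknown integrable rate $\mu_z(t)$. Each is followed, independently, by descendants whose lags form a finite configuration in $(0,T)$ with an unknown law $\cC_z$. Write $(t;c)$ for the cluster made of an event at $t$ and descendants at lags $c$, cut off at $T$. Then $P_z=\CP(Q_z)$, where $Q_z$ is the image of $\mu_z(t)\,dt\,\cC_z(dc)$ under $(t,c)\mapsto(t;c)$. The null hypothesis is
\[
H_B:\quad \cC_1=\cC_2,\qquad \mu_1(\cdot),\ \mu_2(\cdot)\ \text{unrestricted}.
\]

\textbf{Remark 1} (Hawkes processes). For Hawkes processes started from an empty history, with constant backgrounds in Problem A, each null is equivalent to $\phi_1=\phi_2$ a.e.\ on $(0,T)$. Indeed, each is then equivalent to $\cC_1=\cC_2$, and $\cC_z$ has mean density $\sum_{n\ge1}\phi_z^{*n}$, which determines $\phi_z$ on $(0,T)$. For stationary Hawkes processes, $\phi_1=\phi_2$ implies $H_A$.

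\textbf{Remark 2} (Model mismatch). Neither null refers to a fitted model. Moreover, $H_A$ contains every pair with $P_1=P_2$, including neural generative models that have no cluster structure.

\section{Proposed goodness-of-fit test}

The test is built in three steps. The propositions of this section are proved in Appendix~\ref{s:mix}.

\textbf{Step 1: Mix the sequences so that the backgrounds cancel.}

\begin{prop}[Origin of a mixed event]\label{p:origin}
Under $H_A$, let $(X,Y)\sim P$, $M=X+Y$ and $p=1/(1+r)$. For every measurable $f\ge0$,
\[
\EE\sum_{t\in X}f(M,t)=p\,\EE\sum_{t\in M}f(M,t).
\]
\end{prop}

Choose one event uniformly from each nonempty $M_l$. Given the mixtures and the chosen times, the indicators that these events are real are i.i.d.\ Bernoulli$(p)$. Permuting the indicators, with the usual randomization of ties, gives an exact test of $H_A$ from any statistic. No estimate of $p$ is needed.

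\begin{prop}[Cross-mixing]\label{p:cross}
Under $H_B$, let $X,X'\sim P_1$ and $Y,Y'\sim P_2$ be independent. Given $\tau(X)=t<\tau(X')$ and $\tau(Y)=t'<\tau(Y')$, the mixtures
\[
\theta_tX+\theta_{t'}Y'\qquad\text{and}\qquad\theta_tX'+\theta_{t'}Y,
\]
restricted to lags at most $T-\max(t,t')$, are independent and identically distributed.
\end{prop}

The first mixture contains the descendants of a real background event, and the second those of a synthetic one. Each also contains one copy of the later activity from both backgrounds. Forming these mixtures in disjoint groups of sequences and swapping them at random gives an exact test of $H_B$.

\textbf{Remark 3} (The GS score). In \citet{wei21}, the score for bin $B_j$ of the first triggering function, at a sub-model intensity $\lambda$, is $\sum_{t\in X}f_j(M,t)$ with
\[
f_j(M,t)=\sum_{t'\in M}\frac{\one_{B_j}(t'-t)}{\lambda(t')}-|B_j\cap[0,T-t]| .
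\]
When it is integrable, Proposition~\ref{p:origin} shows that its mean is $p$ times the mean of the sub-model score. So a stationary point of the expected sub-model likelihood is also stationary in the full model. This proves the centering on which their test rests, for unequal backgrounds and for any cluster mechanism.

The two randomization tests are anchored at a single event per mixture, and we claim no optimality for them. The next two steps use the same identities without this loss.

\textbf{Step 2: Turn the identities into bounded contrasts.}

Let $\cU$ be the countable set of polynomials with rational coefficients that are strictly positive on $[0,T]$.

\begin{defi}[Contrasts]
A contrast is one of the following countably many bounded functions of $(O_1,\dots,O_4)$.

(i) In Problem A, for $u\in\cU$,
\begin{equation}\label{e:hA}
e^{-M_1(u)-|M_2|}\big(|X_1|\,|Y_2|-|Y_1|\,|X_2|\big).
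\end{equation}

(ii) In Problem B, take $u\in\cU$ and a rational $w\in(0,T)$, and put $\chi(c)=\exp(-\int_{(0,w]}u\,dc)$. For a nondegenerate interval $I\subset[0,T-w]$ with rational endpoints, let
\[
F_I(x,x')=\one\{\tau(x)\in I,\ \tau(x')>\tau(x)\}\,\chi(\theta_{\tau(x)}x),
\]
and define $F'_I$ in the same way with $\chi(\theta_{\tau(x)}x')$ as the last factor. The contrasts are
\begin{equation}\label{e:hB}
F_I(x,x')\,F'_{I'}(y,y')-F'_I(x,x')\,F_{I'}(y,y'),
\end{equation}
where $(x,x')$ is $(X_1,X_2)$ or $(Y_1,Y_2)$, and $(y,y')$ is $(X_3,X_4)$ or $(Y_3,Y_4)$.

(iii) In both problems, for $u,u'\in\cU$,
\begin{equation}\label{e:hP}
e^{-X_1(u)}\big(e^{-Y_1(u')}-e^{-Y_2(u')}\big).
\end{equation}
\end{defi}

The contrasts \eqref{e:hP} only express that the two samples are independent. They let us treat statistics, such as GS, that depend on how the sequences are paired.

\begin{prop}[Contrasts characterize the null]\label{p:char}
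Every contrast has mean zero under the null. Under an alternative some contrast has nonzero mean, provided that $P_1\{0\}>0$ in Problem A, or that $\mu_1,\mu_2>0$ a.e.\ in Problem B.
\end{prop}

Every cluster law satisfies $P_1\{0\}>0$. In Problem A the generator $P_2$ may be arbitrary.

\textbf{Step 3: Track a given test with a martingale.}

Let $Z_L\in\RR^d$ be any statistic, defined for every sample size. Let $R\subset\RR^d$ be a Borel set with standard Gaussian measure $\alpha$ and Lebesgue-null boundary. The asymptotic test rejects when $Z_L\in R$. For a $\chi^2$ test, $R$ is the exterior of a ball. With $B$ a standard Brownian motion in $\RR^d$, put
\[
v(t,x)=\PP(x+B_{1-t}\in R),\qquad 0\le t<1 .
\]

List the contrasts and their negatives, scaled to be bounded by $1$, as $e_1,e_2,\dots$. List the $\RR^d$-valued rational linear combinations of contrasts as $h_1=0,h_2,\dots$. For a block of $k$ pairs, let $V(h)$ be $\sqrt k$ times the average of $h$ over all ordered quadruples of distinct pairs in the block. Algorithm~\ref{alg} finds a combination that imitates the statistic, and then uses it to steer a martingale from about $\alpha$ to about $\one\{Z_L\in R\}$.

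\begin{algorithm}[ht]
\caption{Exact version of a given test}\label{alg}
\textbf{Input:} pairs $O_1,\dots,O_L$, the statistics $(Z_k)_{k\ge1}$, and the region $R$.\\
\textbf{Initialization:} $k=\lfloor L^{1/3}\rfloor$. If $k<8$, use a test from Step 1. Otherwise form disjoint blocks of $k$ pairs: one for screening, $k$ for selection, and $n=\lfloor L/k\rfloor-k-1$ for tracking.
\begin{enumerate}[label=\Roman*.,leftmargin=*]
\item \emph{Screening.} Let $m=\lfloor k/8\rfloor$. Choose $e\in\{e_1,\dots,e_m\}$ with the largest average over $m$ disjoint quadruples. For each of $m$ further quadruples, toss a coin with success probability $(1+e)/2$. Apply the randomized upper-tail binomial test of fairness at level $\alpha/k$. Let $\Psi'$ be its rejection probability given the data.
\item \emph{Selection.} Among the $h_j$ with $j\le k$ and $\|h_j\|_\infty\le k^{1/4}$, let $\hat h$ minimize the average of $\min\{1,|Z_k-V(h_j)|\}$ over the selection blocks.
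\item \emph{Tracking.} Let $\xi_i$ be $n^{-1/2}V(\hat h)$ on the $i$th tracking block, so that $|\xi_i|\le\Delta:=k^{3/4}n^{-1/2}$. Put $S_i=\xi_1+\dots+\xi_i$ and $\Psi^{(0)}=(\alpha-\alpha/k)/(1-\alpha/k)$. For $i=1,\dots,n$, with $d_i=\nabla_xv\big(\frac{i-1}n,S_{i-1}\big)$, set
\[
\Psi^{(i)}=\Psi^{(i-1)}+d_i^\top\xi_i\ \one\big\{\Delta|d_i|\le\min(\Psi^{(i-1)},1-\Psi^{(i-1)})\big\}.
\]
\end{enumerate}
\textbf{Output:} $\Psi_L=\Psi'+(1-\Psi')\Psi^{(n)}$.
\end{algorithm}

\section{Theoretical Analysis}

Fix a null law $P$, and let $L_0^2(P)$ be the space of centered square-integrable functions of one pair. A path $(P_\varepsilon)_{\varepsilon\ge0}$ starting at $P$ has \emph{score} $s$ if it is differentiable in quadratic mean:
\[
\int\big[\varepsilon^{-1}(dP_\varepsilon^{1/2}-dP^{1/2})-\tfrac12s\,dP^{1/2}\big]^2\to0\qquad(\varepsilon\downarrow0).
\]
A \emph{null score} is the score of a path of null laws.

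\begin{defi}[Regular statistic]
$Z_L$ is regular at $P$, with influence function $g$, if
\[
Z_L=L^{-1/2}\sum_{l=1}^Lg(O_l)+o_P(1),\qquad \EE g=0,\quad \EE gg^\top=I_d,
\]
and $Z_L\Rightarrow N(0,I_d)$ under $P_{1/\sqrt L}$ for every path of null laws that has a score.
\end{defi}

The last requirement says that the asymptotic calibration survives small changes of the nuisance parameters. By Le Cam's third lemma it holds exactly when $g$ is orthogonal to all null scores \citep[Example 6.7 and Lemma 25.14]{vdv98}.

\begin{asm}\label{a:main}
In Problem A, $P_1$ and $P_2$ are cluster laws. In Problem B:
\begin{enumerate}[label=(\alph*),nosep]
\item $\mu_1$ and $\mu_2$ are bounded and bounded away from zero;
\item the common law $\cC$ is absolutely continuous with respect to the unit Poisson law $\pi$ on $(0,T)$, satisfies $\cC\{0\}>0$, and has a count with finite moments of all orders;
\item $|g(x,y)|\lesssim(1+|x|+|y|)^q$ for some $q\ge0$.
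\end{enumerate}
\end{asm}

Every subcritical Hawkes mechanism satisfies (b). Assumption~\ref{a:main} concerns only the point at which local power is evaluated. It plays no role in the size of the test.

For a contrast $h$, let $\dot h(o)=\sum_{i=1}^4\EE[h\mid O_i=o]$ be the influence function of its $U$-statistic. Let $\cG\subset L_0^2(P)$ be the closed linear span of all $\dot h$.

\begin{thm}[Completeness of mixing]\label{t:complete}
Let the null law $P$ and $g\in L_0^2(P)$ satisfy Assumption~\ref{a:main}. Then $g$ is orthogonal to every null score if and only if $g\in\cG$.
\end{thm}

\begin{thm}[Exact size without loss of local power]\label{t:main}
Let $\Psi_L$ be the output of Algorithm~\ref{alg}, for arbitrary statistics $Z_L$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\EE\Psi_L=\alpha$ for every $L$ and every null law.
\item If $Z_L$ is regular at a null law $P$ and Assumption~\ref{a:main} holds, then
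\[
\Psi_L-\one\{Z_L\in R\}\to0
\]
in probability, under $P$ and under every contiguous sequence of alternatives.
\item $\EE\Psi_L\to1$ under every fixed alternative with $P_1\{0\}>0$ in Problem A, or with $\mu_1,\mu_2>0$ a.e.\ in Problem B.
\end{enumerate}
\end{thm}

The proofs are in Appendices~\ref{s:complete} and~\ref{s:main}. The algorithm uses neither $P$ nor $g$, so one test satisfies (ii) at all such points simultaneously. The remaining results are proved in Appendix~\ref{s:cor}. Below, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{cor}[Power envelope]\label{c:env}
In Problem A, let $P$ be a null pair of cluster laws. Let $P_\varepsilon$ be a path with score $s$, and let $s_\cG$ be the projection of $s$ on $\cG$. Every sequence of exact tests satisfies
\[
\limsup_{L\to\infty}\EE_{P_{1/\sqrt L}}\Psi_L\le1-\Phi(z_\alpha-\|s_\cG\|).
\]
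The bound is attained by a sequence of tests that depends on $(P,s)$ and is exact on all of $H_A$.
\end{cor}

Next, let $\CP(\mu Q_\eta)$, with $\eta$ in an open subset of $\RR^d$, be a working model, for example a Hawkes model with $d$ bin heights. Suppose it is differentiable in quadratic mean with nonsingular information. Let $\tilde s$ be the score for $\eta$ with the score for $\mu$ projected out, and $\tilde I=\EE\tilde s\tilde s^\top$. Let $\hat\eta_z$ be an estimator from sample $z$ with the efficient influence function $\tilde I^{-1}\tilde s$, and let $\hat I$ be consistent for $\tilde I$.

\begin{cor}[Parametric efficiency at equal backgrounds]\label{c:par}
In Problem A, apply Algorithm~\ref{alg} to the Wald statistic $Z_L=(L\hat I/2)^{1/2}(\hat\eta_1-\hat\eta_2)$ with $R=\{x:|x|^2>\chi^2_{d,1-\alpha}\}$. The resulting test is exact on all of $H_A$, whether or not the working model is correct. If it is correct, with $\mu_z=\mu+m_z/\sqrt L$ and $\eta_z=\eta+\zeta_z/\sqrt L$, then
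\[
\EE\Psi_L\to\PP\big(\chi^2_d(\nu)>\chi^2_{d,1-\alpha}\big),\qquad \nu=\tfrac12(\zeta_1-\zeta_2)^\top\tilde I(\zeta_1-\zeta_2),
\]
where $\nu$ is the noncentrality. This is the limiting power of the efficient parametric test.
\end{cor}

Problem A lets the clusters depend on time but ties the backgrounds together. Problem B frees the backgrounds but keeps the clusters invariant in time. These two restrictions cannot both be dropped.

\begin{prop}[Limit of the method]\label{p:hard}
Enlarge $H_B$ by letting the common law of the descendants depend measurably on the time of the background event. For every $L$, a test of level $\alpha$ for this larger null has power at most $\alpha$ against every alternative of Problem B.
\end{prop}

\textbf{Remark 4} (Scope). Parts (ii) and (iii) of Theorem~\ref{t:main} are pointwise limits, with no rate. The block sizes in Algorithm~\ref{alg} were chosen for the proof, and we report no numerical experiments. Nothing is claimed for a single long sequence.

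\appendix

\section{Mixing identities}\label{s:mix}

The functions $e^{-x(u)}$, $u\in\cU$, are closed under products, generate the $\sigma$-field of $\cN$, and approach $1$ boundedly as $u\downarrow0$. By the monotone class theorem they \emph{determine} finite signed measures on $\cN$. In particular, their span is dense in $L^2$ of any law on $\cN$.

\begin{proof}[Proof of Proposition~\ref{p:origin}]
For $u,u'\in\cU$, differentiate $\log\cL_2(u+au')=r\log\cL_1(u+au')$ at $a=0$ and multiply by $\cL_1(u)\cL_2(u)$. Differentiation under the expectation is allowed because $\inf u>0$. By independence,
\[
\EE\big[Y(u')e^{-M(u)}\big]=r\,\EE\big[X(u')e^{-M(u)}\big].
\]
Replace $u$ by $u+1$. By the monotone class theorem, the finite measures $f\mapsto\EE[e^{-|M|}\sum_{t\in Y}f(M,t)]$ and $f\mapsto r\,\EE[e^{-|M|}\sum_{t\in X}f(M,t)]$ on $\cN\times[0,T]$ coincide. Apply this to $e^{|M|}f$ and add $\EE\sum_{t\in X}f(M,t)$ to both sides.
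\end{proof}

Let $Q$ be a finite signed measure on $\cN\setminus\{0\}$ with $|Q|\{\tau=t\}=0$ for all $t$. In the $n$th term of the series for $\CP(Q)$, exactly one of the $n$ clusters starts first. Hence, for bounded $f$,
\begin{equation}\label{e:first}
\int_{x\ne0}f\,d\CP(Q)=\iint f(c+x)\,\one\{\tau(x)>\tau(c)\}\,\CP(Q)(dx)\,Q(dc).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:cross}]
Let $R_{z,t}$ be the law of $\theta_tx$ under $P_z(\cdot\mid\tau>t)$. By \eqref{e:first}, the law of $\theta_tx$ under $P_z(\cdot\mid\tau=t)$ is $\cC_z*R_{z,t}$, on lags up to $T-t$. The four sequences remain independent under the conditioning. On the common range of lags, the two mixtures are therefore independent, with laws $\cC_1*R_{1,t}*R_{2,t'}$ and $R_{1,t}*\cC_2*R_{2,t'}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:char}]
The contrasts \eqref{e:hP} have mean zero by independence.

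\emph{Problem A.} Put $A_z(u)=-\partial_a\log\cL_z(u+a)|_{a=0}$, which is positive. The mean of \eqref{e:hA} is
\begin{equation}\label{e:meanA}
\cL_1(u)\cL_2(u)\cL_1(1)\cL_2(1)\,\big[A_1(u)A_2(1)-A_2(u)A_1(1)\big].
\end{equation}
Under $H_A$ we have $A_2=rA_1$, so the mean is zero.

Conversely, suppose all these means vanish, and put $r=A_2(1)/A_1(1)$. Then $A_2(u+a)=rA_1(u+a)$ for rational $a\ge0$, and for all $a\ge0$ by continuity. Integrating over $a\in(0,\infty)$ gives
\[
\log\cL_2(u)-\log P_2\{0\}=r\big[\log\cL_1(u)-\log P_1\{0\}\big]<\infty .
\]
Letting $u\downarrow0$ shows that the constants cancel. So $\cL_2=\cL_1^r$ on $\cU$, and by bounded approximation everywhere.

\emph{Problem B.} Fix $\chi$, and put
\[
\omega_z(t)=P_z(\tau>t)\int_{\tau(x)>t}\chi(\theta_tx)\,P_z(dx).
\]
Since $\chi$ turns sums into products, \eqref{e:first} gives, for two sequences from sample $z$,
\begin{equation}\label{e:meanB}
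\EE_zF_I=\int_{\tau(c)\in I}\omega_z(\tau(c))\,\chi(\theta_{\tau(c)}c)\,Q_z(dc),\qquad
\EE_zF'_I=\int_{\tau(c)\in I}\omega_z(\tau(c))\,Q_z(dc).
\end{equation}
Because $I\subset[0,T-w]$, this yields $\EE_zF_I=\cC_z(\chi)\,\EE_zF'_I$, where $\cC_z(\chi)=\int\chi\,d\cC_z$. The mean of \eqref{e:hB} is therefore
\[
\big(\cC_z(\chi)-\cC_{z'}(\chi)\big)\,\EE_zF'_I\ \EE_{z'}F'_{I'},
\]
which vanishes under $H_B$. If $\mu_z>0$ a.e., then $\EE_zF_I'>0$ because $\omega_z\ge P_z\{0\}^2$. The functions $\chi$ determine $\cC_z$, so some mean is nonzero when $\cC_1\ne\cC_2$.
\end{proof}

We also need these formulas for $P_z=\CP(Q_z)$ with $Q_z$ signed. Formula \eqref{e:lap} remains valid, and hence so does \eqref{e:meanA}, with
\begin{equation}\label{e:A}
A_z(u)=\int|c|\,e^{-c(u)}\,Q_z(dc).
\end{equation}
Formula \eqref{e:meanB} remains valid whenever \eqref{e:first} applies.

\section{Proof of Theorem~\ref{t:complete}: completeness of mixing}\label{s:complete}

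A path with score $s$ has derivative $sP$ in total variation. For a contrast $h$ it follows that
\begin{equation}\label{e:deriv}
\frac{d}{d\varepsilon}\int h\,dP_\varepsilon^{\otimes4}\,\Big|_{\varepsilon=0}=\langle\dot h,s\rangle .
\end{equation}
The same holds for any curve of signed measures with derivative $sP$. Along a null path the left side is zero. So every $g\in\cG$ is orthogonal to every null score.

For the converse we use only a few explicit null paths.

\subsection{Elementary null paths}

\begin{lem}\label{l:cp}
Let $\Lambda=\CP(Q)$ be a cluster law, and write $\Lambda^a=\CP(aQ)$ for real $a$.
\begin{enumerate}[label=(\alph*),nosep]
\item For $a>0$, $\Lambda^a\ll\Lambda$, with density in $L^2(\Lambda)$.
\item $\Lambda*\Lambda^{-1}=\delta_0$, $|\Lambda^{-1}|\lesssim\Lambda$ and $Q\lesssim\Lambda$.
\item If $0\le K,K'\lesssim\Lambda^a$ for some $a>0$, the path $\CP(Q+\varepsilon K+\varepsilon^2K')$ has score $d(\bar K*\Lambda)/d\Lambda$.
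\end{enumerate}
\end{lem}

\begin{proof}
(a) The Poisson process of clusters has likelihood ratio $e^{(1-a)Q(\cN)}a^{N}$, where $N$ is the number of clusters. This is square integrable, and $d\Lambda^a/d\Lambda$ is its conditional expectation given the sum of the clusters.

(b) The series gives $|\Lambda^{-1}|\le e^{2Q(\cN)}\Lambda$ and $Q\le e^{Q(\cN)}\Lambda$.

(c) By (a), $f=d(K*\Lambda)/d\Lambda$ lies in $L^2(\Lambda)$, and every term in the expansion of $\exp_*(\varepsilon K+\varepsilon^2K')*\Lambda$ is absolutely continuous with respect to $\Lambda$. For $\varepsilon\le1$ the path thus has density
\[
e^{-\varepsilon K(\cN)-\varepsilon^2K'(\cN)}\,(1+\varepsilon f+\varepsilon^2\rho_\varepsilon),\qquad0\le\rho_\varepsilon\le\rho_1\in L^1(\Lambda).
\]
The quotient $\varepsilon^{-1}[(1+\varepsilon f+\varepsilon^2\rho_\varepsilon)^{1/2}-1]$ tends to $f/2$ pointwise and is dominated by $f/2+\rho_1^{1/2}\in L^2(\Lambda)$. So the score is $f-K(\cN)$.
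\end{proof}

In Problem A, relabel the samples so that $r\ge1$. This only changes the sign of \eqref{e:hA}, and it preserves the span of the influence functions of \eqref{e:hP}, which are computed below. Write $Q_1=Q$ and $Q_2=rQ$. The \emph{elementary paths} are
\begin{enumerate}[label=(A),leftmargin=3em]
\item the cluster measures $Q+\varepsilon K$ and $(r+\varepsilon b)(Q+\varepsilon K)$, with $0\le K\lesssim P_1$ and $b\ge0$.
\end{enumerate}
In Problem B they are
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
\item one background $\mu_z$ replaced by $(1+\varepsilon f)\mu_z$, with $f\ge0$ bounded;
\item both backgrounds multiplied by $1+\varepsilon$, and $\cC$ replaced by $(\cC+\varepsilon\cC')/(1+\varepsilon)$, where the law $\cC'$ has a bounded $\pi$-density and a bounded count.
\end{enumerate}
All of these consist of null laws, and Lemma~\ref{l:cp}(c) gives their scores. Its hypothesis follows from $Q_z\lesssim P_z$ for (A) and (B1). For (B2), the measure added to $Q_z$ is $\varepsilon$ times the image of $\mu_z(t)\,dt\,\cC'(dc)$. This image has a bounded count and a bounded density with respect to Lebesgue measure on ordered event times. By considering the outcomes with no descendants, $P_z$ has density at least $e^{-\int\mu_z}\prod_i\cC\{0\}\mu_z(t_i)$. So the image is $\lesssim P_z$.

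The following lemma completes the proof of Theorem~\ref{t:complete}.

\begin{lem}\label{l:key}
Under Assumption~\ref{a:main}, if $g\in L_0^2(P)$ is orthogonal to the scores of the elementary paths, then $g\in\cG$.
\end{lem}

\subsection{Proof of Lemma~\ref{l:key}: passing to cluster measures}

Let $s\in L_0^2(P)$ be orthogonal to $\cG$. We must show that $\langle g,s\rangle=0$.

The contrast \eqref{e:hP} has $\dot h(x,y)=(e^{-x(u)}-\cL_1(u))(e^{-y(u')}-\cL_2(u'))$. These functions span a dense subspace of $L_0^2(P_1)\otimes L_0^2(P_2)$. Hence $s(x,y)=s_1(x)+s_2(y)$ with $s_z\in L_0^2(P_z)$. Define
\[
K_z=(s_zP_z)*P_z^{-1}.
\]
This finite signed measure has total mass zero and satisfies $K_z*P_z=s_zP_z$. By Lemma~\ref{l:cp},
\begin{equation}\label{e:Kbound}
|K_z|\lesssim(|s_z|P_z)*P_z\ll P_z .
\end{equation}
The signed curve $\CP(Q_z+\varepsilon K_z)=P_z*\exp_*(\varepsilon K_z)$ has derivative $s_zP_z$. By \eqref{e:deriv} and $s\perp\cG$,
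\begin{equation}\label{e:stat}
\text{the mean of every contrast has derivative $0$ along }(Q_1+\varepsilon K_1,\ Q_2+\varepsilon K_2).
\end{equation}
With the centered functions $g_1(x)=\EE g(x,Y)$ and $g_2(y)=\EE g(X,y)$, we also have
\begin{equation}\label{e:pair}
\langle g,s\rangle=\sum_{z=1}^2\int g_z\,d(K_z*P_z).
\end{equation}

\subsection{Proof of Lemma~\ref{l:key}: Problem A}

Put $\dot A_z(u)=\int|c|e^{-c(u)}K_z(dc)$. The bracket in \eqref{e:meanA} vanishes at $\varepsilon=0$. So \eqref{e:A}, \eqref{e:stat} and $A_2=rA_1$ give
\[
\dot A_2(u)=r\dot A_1(u)+bA_1(u),\qquad b=\frac{\dot A_2(1)-r\dot A_1(1)}{A_1(1)} .
\]
Using $u+1$ for $u\in\cU$, we see that the finite signed measure $|c|e^{-|c|}(K_2-rK_1-bQ)(dc)$ vanishes. The $K_z$ have total mass zero, so
\begin{equation}\label{e:Krel}
K_2=rK_1+b\bar Q .
\end{equation}

Write $P^a=\CP(aQ)$, so that $P_2=P_1*P^{r-1}$, and define
\[
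G(x)=g_1(x)+r\int g_2(x+y)\,P^{r-1}(dy),\qquad\beta=\int g_2\,d(\bar Q*P_2).
\]
Then $G\in L_0^2(P_1)$ by Jensen's inequality, and $\beta$ is finite by Lemma~\ref{l:cp}. Substituting \eqref{e:Krel} in \eqref{e:pair} gives
\begin{equation}\label{e:Gpair}
\langle g,s\rangle=\int G\,d(K_1*P_1)+b\beta .
\end{equation}
The score of the elementary path (A) has the same form, with $\bar K$ in place of $K_1$. So the hypothesis on $g$ reads
\[
\int G\,d(K*P_1)+b\beta=0\qquad\text{whenever }0\le K\lesssim P_1\text{ and }b\ge0 .
\]
Taking $K=0$ gives $\beta=0$. Taking $b=0$ shows that $\tilde G(c)=\int G(x+c)\,P_1(dx)$ vanishes for $P_1$-a.e.\ $c$.

It remains to undo this convolution. For bounded $f$, the measure $J=(fP_1)*P^{-1}$ satisfies $|J|\lesssim P^2\ll P_1$ and $J*P_1=fP_1$. Also $\int|G|\,dP^3<\infty$, by Lemma~\ref{l:cp}(a) and the Cauchy--Schwarz inequality. Fubini's theorem therefore gives
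\[
\int Gf\,dP_1=\int\tilde G\,dJ=0 .
\]
So $G=0$ $P_1$-a.e. Since $K_1*P_1=s_1P_1$, \eqref{e:Gpair} gives $\langle g,s\rangle=0$. \qed

\subsection{Proof of Lemma~\ref{l:key}: Problem B}

\emph{Disintegration.} By Assumption~\ref{a:main}(b) and \eqref{e:Kbound}, $K_z$ has Lebesgue densities on ordered event times. Off the empty sequence it is therefore the image of $\mu_z(t)\,dt\,K_{z,t}(dc)$ under $(t,c)\mapsto(t;c)$. Here $K_{z,t}$ is a signed measure on configurations in $(0,T-t)$, absolutely continuous with respect to the Poisson law there. Let $\cC^t$ be the image of $\cC$ under restriction to $(0,T-t)$, and put
\[
J_{z,t}=K_{z,t}-K_{z,t}(1)\,\cC^t,\qquad H_z(t)=\int(1+|c|)^q\,|J_{z,t}|(dc),
\]
where $K_{z,t}(1)$ is the total mass. The weight $(1+|x|)^q$ is submultiplicative, and the count under $P_z$ has all moments. So \eqref{e:Kbound} and the Cauchy--Schwarz inequality give $\int(1+|x|)^q\,d|K_z|<\infty$. As $\mu_z$ is bounded below, $\int_0^TH_z\,dt<\infty$.

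\emph{The contrasts make the $J_{z,t}$ consistent.} Fix $\chi$. Along the curve in \eqref{e:stat}, put $D_z^\varepsilon(I)=\EE_z^\varepsilon F_I-\cC(\chi)\,\EE_z^\varepsilon F'_I$. The mean of \eqref{e:hB} equals
\[
D_z^\varepsilon(I)\,\EE^\varepsilon_{z'}F'_{I'}-\EE_z^\varepsilon F'_I\;D^\varepsilon_{z'}(I').
\]
Compute $D_z^\varepsilon(I)$ from \eqref{e:meanB}. The measure $Q_z$ contributes zero, whatever the weight $\omega_z^\varepsilon$. Hence
\[
D_z^\varepsilon(I)=\varepsilon\int_I\mu_z(t)\,\omega_z^\varepsilon(t)\,J_{z,t}(\chi)\,dt,
\]
and $\omega_z^\varepsilon\to\omega_z$ uniformly. By \eqref{e:stat}, the ratio
\[
\int_I\mu_z\omega_z\,J_{z,t}(\chi)\,dt\Big/\int_I\mu_z\omega_z\,dt
\]
depends on neither $z$ nor $I$. Since $\mu_z\omega_z>0$, the number $J_{z,t}(\chi)$ is the same for both $z$ and a.e.\ $t\le T-w$.

There are countably many $\chi$, and they determine signed measures. So there is a set $E\subset(0,T)$ of full measure such that, for $t_0\le t$ in $E$ and $z=1,2$,
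\begin{equation}\label{e:cons}
J_{z,t}\ \text{ is the image of }J_{1,t_0}\text{ under restriction to }(0,T-t).
\end{equation}

\emph{Using the hypothesis on $g$.} Put $\gamma_z(t,c)=\int g_z(x+(t;c))\,P_z(dx)$. It depends only on the lags of $c$ up to $T-t$, and $|\gamma_z(t,c)|\lesssim(1+|c|)^q$. Orthogonality to the paths (B1) gives $\int\gamma_z(t,c)\,\cC(dc)=0$ for a.e.\ $t$. Orthogonality to the paths (B2) gives
\begin{equation}\label{e:gam}
\sum_z\int_0^T\mu_z(t)\,\gamma_z(t,c)\,dt=0\qquad\text{for $\pi$-a.e.\ }c .
\end{equation}
The empty sequence contributes nothing to \eqref{e:pair}, because $g_z$ is centered. By the identity from (B1) we may replace $K_{z,t}$ by $J_{z,t}$, and obtain the absolutely convergent formula
\[
\langle g,s\rangle=\sum_z\int_0^T\mu_z(t)\int\gamma_z(t,c)\,J_{z,t}(dc)\,dt .
\]

Fix $t_0\in E$. By \eqref{e:cons}, the part of this integral over $t>t_0$ equals
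\[
\int\Big[\sum_z\int_{t_0}^T\mu_z(t)\,\gamma_z(t,c)\,dt\Big]J_{1,t_0}(dc).
\]
Under $\pi$, the interval $[T-t_0,T)$ is empty with positive probability. So $J_{1,t_0}$, viewed as a measure on configurations in $(0,T)$, is absolutely continuous with respect to $\pi$. By \eqref{e:gam} the bracket may be replaced by $-\sum_z\int_0^{t_0}\mu_z\gamma_z\,dt$. The whole expression is then $\lesssim t_0H_1(t_0)$ in absolute value. As $H_1$ is integrable, $t_0H_1(t_0)\to0$ along some sequence $t_0\downarrow0$ in $E$. Hence $\langle g,s\rangle=0$. \qed

\section{Proof of Theorem~\ref{t:main}: size and power}\label{s:main}

\subsection{Exact size}

For $k<8$ the tests of Step 1 are exact. Let $k\ge8$ and fix any null law. By Proposition~\ref{p:char}, the screening coins are i.i.d.\ and fair given the choice of $e$. So $\EE\Psi'=\alpha/k$.

Given the selection blocks, the $\xi_i$ are i.i.d., centered and bounded by $\Delta$. An update is made only when it cannot leave $[0,1]$, and this is decided before $\xi_i$ is seen. So $\Psi^{(i)}$ is a martingale with values in $[0,1]$, and $\EE\Psi^{(n)}=\Psi^{(0)}$. Since $\Psi'$ and $\Psi^{(n)}$ are independent,
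\[
\EE\Psi_L=\alpha/k+(1-\alpha/k)\Psi^{(0)}=\alpha .
\]

\subsection{Consistency}

By Proposition~\ref{p:char}, some $e_j$ has mean $\kappa>0$. By Hoeffding's inequality and a union bound, all $m$ screening averages are within $\kappa/4$ of their means with probability tending to one. The chosen $e$ then has mean at least $\kappa/2$, once $m\ge j$. The coins are then i.i.d.\ with success probability at least $1/2+\kappa/4$. The critical value of the binomial test is $m/2+O(\sqrt{m\log k})$. Hence $\EE\Psi_L\ge\EE\Psi'\to1$.

\subsection{Asymptotic equivalence}

It suffices to work under $P$, since convergence in probability carries over to contiguous sequences. As $\EE\Psi'\to0$, it suffices to treat $\Psi^{(n)}$.

\emph{Selection.} Call $h_j$ a candidate if $j\le k$ and $\|h_j\|_\infty\le k^{1/4}$. The variance formula for $U$-statistics \citep{hoeffding48} gives, uniformly over candidates,
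\begin{equation}\label{e:U}
\EE\Big|V(h)-k^{-1/2}\sum_{l\le k}\dot h(O_l)\Big|^2\lesssim\frac{\|h\|_\infty^2}{k}\le k^{-1/2}.
\end{equation}
Put $\ell_k(h)=\EE\min\{1,|Z_k-V(h)|\}$. Each fixed $h_j$ is eventually a candidate, and $\limsup_k\ell_k(h_j)\le\|g-\dot h_j\|$. By Theorem~\ref{t:complete}, applied to each coordinate, $\inf_j\|g-\dot h_j\|=0$. The selection averages estimate $\ell_k$ uniformly over the candidates, with error $O_P(\sqrt{(\log k)/k})$. Therefore $\ell_k(\hat h)\to0$ in probability.

We claim that $\ell_k(h)\to0$ along a deterministic sequence of candidates forces $\|\dot h-g\|\to0$. Let $\psi$ be a coordinate of $\dot h-g$, with variance $\sigma_k^2$. By \eqref{e:U} and regularity, $k^{-1/2}\sum_{l\le k}\psi(O_l)\to0$ in probability. Suppose that $\sigma_k$ is bounded away from zero along a subsequence. Since $|\dot h|\le4k^{1/4}$, for fixed $a>0$ and large $k$ the event $|\psi|>a\sigma_k\sqrt k$ implies $|g|\ge|\psi|/2$. Lindeberg's condition follows from $g\in L^2(P)$. Then $(\sigma_k\sqrt k)^{-1}\sum_{l\le k}\psi(O_l)\Rightarrow N(0,1)$, a contradiction.

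Thus the influence function of $\hat h$ tends to $g$ in $L^2(P)$, in probability. The tracking blocks are independent of $\hat h$. Passing to almost surely convergent subsequences and conditioning, we may treat $\hat h$ as a deterministic sequence with this limit.

We have $nk/L\to1$ and $\Delta\to0$. The errors in \eqref{e:U} are centered and independent across blocks. It follows that
\begin{equation}\label{e:S}
\Sigma_L:=n\,\EE\xi_1\xi_1^\top\to I_d,\qquad S_n-Z_L\to0\ \text{ in probability}.
\end{equation}

\emph{Tracking up to a time $t_*<1$.} Put $i_*=\lfloor nt_*\rfloor$ and $v_i=v(i/n,S_i)$. On $[0,t_*]\times\RR^d$ all derivatives of $v$ are bounded, and $\partial_tv=-\frac12\operatorname{tr}\nabla_x^2v$. For $i\le i_*$, Taylor's formula gives
\[
v_i-v_{i-1}-d_i^\top\xi_i=\tfrac12\operatorname{tr}\Big[\nabla_x^2v\big(\tfrac{i-1}n,S_{i-1}\big)\big(\xi_i\xi_i^\top-\tfrac1n\Sigma_L\big)\Big]
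+O\Big(\frac{\|\Sigma_L-I_d\|+\Delta+n^{-1}}n+\Delta|\xi_i|^2\Big).
\]
The trace terms are martingale differences with total variance $O(\Delta^2)$. The absolute values of the remainders have a sum with expectation $o(1)$. Also $v_0=\alpha$ and $\Psi^{(0)}\to\alpha$. By Doob's inequality,
\begin{equation}\label{e:track}
\max_{i\le i_*}\Big|\Psi^{(0)}+\sum_{j\le i}d_j^\top\xi_j-v_i\Big|\to0\quad\text{in probability}.
\end{equation}

The variable $\max_i|S_i|$ is bounded in probability, and $v$ is continuous with values in $(0,1)$. So, outside an event of arbitrarily small probability, all $v_i$ with $i\le i_*$ lie in a fixed interval $[a,1-a]$ with $a>0$. Suppose in addition that the maximum in \eqref{e:track} and $\Delta\max_{i\le i_*}|d_i|$ are below $a/2$. Then, by induction on $i$, no update is skipped up to $i_*$. Hence $\Psi^{(i_*)}-v_{i_*}\to0$ in probability, and so in $L^2$.

\emph{The last stretch.} By Lindeberg's theorem, $(S_{i_*},S_n)\Rightarrow(B_{t_*},B_1)$. Put
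\[
\epsilon(t_*)=\EE\big[\one_R(B_1)-v(t_*,B_{t_*})\big]^2=\EE\big[v(t_*,B_{t_*})\big(1-v(t_*,B_{t_*})\big)\big].
\]
By martingale convergence, $\epsilon(t_*)\to0$ as $t_*\uparrow1$. Since $\Psi^{(i)}$ is a martingale in $[0,1]$,
\[
\EE\big(\Psi^{(n)}-\Psi^{(i_*)}\big)^2=\EE(\Psi^{(n)})^2-\EE(\Psi^{(i_*)})^2\le\EE\big[\Psi^{(i_*)}(1-\Psi^{(i_*)})\big]\to\epsilon(t_*).
\]
The boundary of $R$ is null, so also $\EE(\one_R(S_n)-v_{i_*})^2\to\epsilon(t_*)$. Therefore
\[
\limsup_{L\to\infty}\EE\big(\Psi^{(n)}-\one_R(S_n)\big)^2\le4\epsilon(t_*).
\]
Let $t_*\uparrow1$. Finally, \eqref{e:S} and the null boundary give $\one_R(S_n)-\one_R(Z_L)\to0$ in probability. \qed

\section{Efficiency and impossibility}\label{s:cor}

\begin{proof}[Proof of Corollary~\ref{c:env}]
If $s_\cG=0$, the constant test attains the bound. Otherwise $Z_L=L^{-1/2}\sum_ls_\cG(O_l)/\|s_\cG\|$ is regular at $P$ by Theorem~\ref{t:complete}. Under $P_{1/\sqrt L}$ it converges to $N(\|s_\cG\|,1)$. Theorem~\ref{t:main} with $R=(z_\alpha,\infty)$ gives an exact test with the stated power.

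For the upper bound, the scores of the paths (A) are linear in $(K,b)$ and so form a convex cone. By Lemma~\ref{l:key} and Theorem~\ref{t:complete}, their span is dense in $\cG^\perp$. Hence $s-s_\cG$ can be approximated by differences $\sigma-\sigma'$ of two such scores. Fix one such difference.

Take a subsequence along which the power tends to its upper limit, and along which $\Psi_L$ converges in law jointly with the normalized sums of $s,\sigma,\sigma'$. Denote the limits by $\Psi$ and $W(\cdot)$, where $W$ is linear and Gaussian on the span of these three functions. Put
\[
\Pi(f)=\EE\big[\Psi\exp\big(W(f)-\tfrac12\|f\|^2\big)\big].
\]
By Le Cam's third lemma, $\Pi(f)$ is the limiting power along any path with score $f$. Exactness gives $\Pi(a\sigma+a'\sigma')=\alpha$ for $a,a'\ge0$. This function of $(a,a')$ is real analytic on $\RR^2$, so $\Pi(\sigma-\sigma')=\alpha$. The Neyman--Pearson lemma for two Gaussian shifts gives
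\[
\Pi(s)\le1-\Phi\big(z_\alpha-\|s-(\sigma-\sigma')\|\big).
\]
Now let $\sigma-\sigma'\to s-s_\cG$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:par}]
Exactness is Theorem~\ref{t:main}(i). At $P_1=P_2=\CP(\mu Q_\eta)$, the Wald statistic has influence function
\[
g(x,y)=(2\tilde I)^{-1/2}\big(\tilde s(x)-\tilde s(y)\big).
\]
Since $r=1$, the scores of the paths (A) have the form $\sigma(x)+\sigma(y)+b\mu\,s_\mu(y)$, where $s_\mu$ is the score for $\mu$. The function $g$ is orthogonal to the sum of the first two terms by antisymmetry, and to the last by the definition of $\tilde s$. By Lemma~\ref{l:key} and Theorem~\ref{t:complete}, $Z_L$ is regular. Under the stated alternatives, Le Cam's third lemma gives $Z_L\Rightarrow N\big((\tilde I/2)^{1/2}(\zeta_1-\zeta_2),I_d\big)$. Theorem~\ref{t:main}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:hard}]
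Fix an alternative $(\mu_1,\cC_1,\mu_2,\cC_2)$. Cut $[0,T]$ into equal cells, and assign each cell to sample $1$ or $2$ by an independent fair coin. On the cells of sample $z$, give that sample the background $2\mu_z$, give the other sample background $0$, and let the common law of the descendants be $\cC_z$. Every assignment defines a law in the enlarged null.

Compare the average of the resulting laws of the whole data set with the alternative. In both, every background event of sample $z$ receives descendants from $\cC_z$. So it suffices to compare the background events, labelled by sample and by sequence. In both, different cells are independent.

A Poisson law with mean measure $\nu$ of mass $m$ is within $O(m^2)$ in total variation of $(1-m)\delta_0+\nu$, where $\nu$ is read as a measure on one-point configurations. This expression is affine in $\nu$, and averaging over the coin restores the mean measure of the alternative. The total variation distance is therefore $O(\sum_jm_j^2)$, where $m_j=L\int_{\text{cell }j}(\mu_1+\mu_2)\,dt$. It tends to zero as the cells shrink. The test rejects with probability at most $\alpha$ under each averaged law, and hence under the alternative.
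\end{proof}

\end{document}
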